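\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}

\title{Simpler Verification of PJR$^+$ via Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Springham showed that PJR$^+$ can be verified, and a violating group found, in
$\Oh(m(nk)^{1+o(1)})$ time for $n$ voters, $m$ candidates and $k$ seats. The
proof combines a reduction to mincut with a deep almost-linear-time flow
algorithm. We simplify the reduction and give an elementary randomised
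substitute for the flow algorithm. The reduction becomes a single count of the
money that voters cannot spend on winners they approve. With the same flow
subroutines, this recovers the deterministic verification bounds for
$\alpha$-PJR$^+$, for every $\alpha>0$, and the binary-search bounds for the
PJR$^+$ threshold. The substitute is proved in full from textbook facts. It
gives a verifier that is always correct and takes $\Oh(mnk\log^{\Oh(1)}(nk))$
expected time for $\alpha\geq1$, and $k$ times as long for $\alpha<1$. The
deterministic almost-linear bound still relies on the published flow algorithm.
\end{abstract}

\section{Introduction}

In an approval-based committee election, $n$ voters each approve some of $m$
candidates, and $k$ candidates are chosen. A proportional committee should give
$\ell$ representatives to any like-minded group of $\ell n/k$ voters. Under
proportional justified representation (PJR) \cite{pjr}, a group qualifies if it
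agrees on $\ell$ candidates, and checking a committee is coNP-complete
\cite{hard}. Under PJR$^+$, due to Brill and Peters \cite{bp} following Aziz
and Lee \cite{al}, agreement on one unelected candidate is enough, and a
committee can be checked by submodular minimisation. The variant
$\alpha$-PJR$^+$ multiplies the required group size by $\alpha$
\cite{sekp,spr}.

Springham \cite{spr} recognised the verification problem as one of maximum
closure \cite{picard,rhys} and obtained a running time of
$\Oh(m(nk)^{1+o(1)})$ for $\alpha\geq1$, with a further factor of $k$ for
$\alpha<1$. The argument puts cuts into a canonical form, derives a formula for
the mincut value, converts the computed cut into a group, and proves two
algorithms correct, one for each range of $\alpha$. This note gives a simpler
proof of that result.

We read a flow as a system of payments from voters to winners, as in
priceability \cite{ps}. Payment conditions are known to be sufficient for PJR
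and PJR$^+$ \cite{ps,cs,bp}. They become an exact test once the payments may
depend on the unelected candidate. The lemma behind this is a weighted form of
the deficiency version of Hall's theorem \cite{ore}, and its proof is the
reachability argument of Ford and Fulkerson \cite{ff}. Similar flow tests have
been used for axioms on rankings \cite{agl,mk}. From \cite{spr} we keep the
rounding of $\alpha$, the removal of one winner's supporters when $\alpha<1$,
and the binary search for the threshold.

Most of the depth of the almost-linear bound lies in its flow subroutine
\cite{chen,brand}, which uses an interior-point method and a dynamic data
structure for minimum-ratio cycles. Later algorithms use a dynamic search for
cuts \cite{lw}, or congestion approximators and convex optimisation
\cite{wice}. The last of these takes near-linear expected time, so our
randomised bound also follows from \cite{spr,wice}. What we add is a short
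proof that needs none of these tools.

That proof starts from the augmenting-path search of Li, Li and Zhang
\cite{llz}, which builds on work of Li \cite{li}. The search samples edges
across a cut and adjusts their weights; both this rule and its analysis by
supermartingales are theirs. They implement the sampling with a dynamic
expander decomposition. We show that occasionally splitting a set of edges
along the current cut is enough. We also adapt the method to graphs whose two
sides differ greatly in size, as a bound close to $nk$ requires.

This note makes two contributions:
\begin{itemize}
\item From one counting lemma we derive the verification and binary-search
results of \cite{spr}, with the same witnesses, deterministic running times and
flow subroutines (Sections~\ref{sec:pay}--\ref{sec:threshold}). We do not
revisit the parametric variant in the appendix of \cite{spr}.
\item We replace the flow subroutine by an elementary one, at the price of a
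running time that holds in expectation (Section~\ref{sec:flow}). A reader
content to cite a flow algorithm can skip this section.
\end{itemize}

\section{Preliminaries}

We follow the notation of \cite{spr} and write $[d]=\{1,\dots,d\}$.

\begin{definition}[Election]
Each voter $i$ in $N=[n]$ approves a subset $A_i$ of a set $C$ of $m$
candidates. We are given a committee $W\subseteq C$ of $k$ \emph{winners},
where $1<k<m$. The supporters of a candidate $c$ form the set $N_c$. For
$N'\subseteq N$, let $r_W(N')=|W\cap\bigcup_{i\in N'}A_i|$.
\end{definition}

\begin{definition}[$\alpha$-PJR$^+$]
For $\alpha>0$, the \emph{quota} is $q=\alpha n/k$. A \emph{violation} consists
of $c\in C\setminus W$, $N'\subseteq N_c$ and $\ell\in[k]$ with
$|N'|\geq\ell q$ and $r_W(N')<\ell$. A committee without violations satisfies
\emph{$\alpha$-PJR$^+$}. Taking $\alpha=1$ gives PJR$^+$.
\end{definition}

Arithmetic on $\alpha$ and on integers of polynomial magnitude has unit cost.
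Flows run from a source $s$ to a sink $z$. We use residual graphs, augmenting
paths and the max-flow min-cut theorem in their usual forms \cite{ff}.

\section{The payment formulation}
\label{sec:pay}

Fix a set $U\subseteq N$ and positive integers $h$ and $j$. Give each voter in
$U$ a budget of $h$, to be spent on winners she approves, and let each winner
accept at most $j$ in total. The \emph{surplus} of a group $N'\subseteq U$ is
\[
 \sigma(N')=h|N'|-j\,r_W(N').
\]

\begin{definition}[Payment graph]
The graph $G(U;j,h)$ has an edge $(s,i)$ of capacity $h$ for each $i\in U$, an
edge $(w,z)$ of capacity $j$ for each $w\in W$, and an edge $(i,w)$ of
unbounded capacity whenever $i\in U$ approves $w\in W$.
\end{definition}

The flow on $(i,w)$ is what $i$ pays to $w$. It never exceeds $h$, so an
algorithm that needs finite capacities may use $h+1$ on these edges.

\begin{lemma}[Unspent money]
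\label{lem:money}
Take a maximum flow in $G(U;j,h)$. Let $D$ be the total unspent budget, and let
$N^*$ be the set of voters reachable from $s$ in the residual graph. Then
$\sigma(N')\leq D=\sigma(N^*)$ for every $N'\subseteq U$.
\end{lemma}

\begin{proof}
A group $N'$ owns $h|N'|$ and can spend at most $j\,r_W(N')$, so
$\sigma(N')\leq D$. Every winner approved by a voter in $N^*$ is reachable. She
therefore receives exactly $j$, since $z$ is not reachable, and everyone who
pays her belongs to $N^*$. Thus $N^*$ spends exactly $j\,r_W(N^*)$. As $N^*$
contains every voter with money left, $\sigma(N^*)=D$.
\end{proof}

One maximum flow and one graph search thus give a group of maximum surplus.

\section{Verifying \texorpdfstring{$\alpha$-PJR$^+$}{alpha-PJR+}}
\label{sec:verify}

It remains to choose $h$, $j$ and $U$. Assume $q\leq n$, since otherwise there
is no violation. Let $h\in[k]$ minimise $\lceil hq\rceil/h$, and put
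$j=\lceil hq\rceil\leq nk$. Then
\begin{equation}
\label{eq:round}
 q\leq j/h\leq\lceil\ell q\rceil/\ell\qquad\text{for every }\ell\in[k].
\end{equation}
If $\alpha\geq1$, an unelected candidate $c$ has one \emph{pool}, namely $N_c$.
If $\alpha<1$, its pools are the $k$ sets $N_c\setminus N_w$ with $w\in W$.

\subsection{The verifier}

\begin{algorithm}[H]
\caption{Verify $\alpha$-PJR$^+$ for any $\alpha>0$}
\label{alg:verify}
\ForEach{$c\in C\setminus W$ and each pool $U$ of $c$}{
 Find a group $N^*\subseteq U$ of maximum surplus, and set
 $\ell\gets r_W(N^*)+1$\;
 \lIf{$|N^*|\geq\ell q$}{\Return{$(c,N^*,\ell)$}}
}
\Return{\textsf{None}}\;
\end{algorithm}

\begin{theorem}[Correctness]
\label{thm:correct}
For every $\alpha>0$, the output of Algorithm~\ref{alg:verify} is
\textsf{None} if $W$ satisfies $\alpha$-PJR$^+$, and is a violation otherwise.
\end{theorem}

\begin{proof}
A returned triple is a violation provided that $\ell\leq k$. For $\alpha\geq1$
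this holds because $\ell\leq n/q\leq k$. For $\alpha<1$ it holds because some
winner has no supporter in the pool.

Conversely, let $(c,N',\ell')$ be a violation. Since $r_W(N')<k$, some pool of
$c$ contains $N'$. By \eqref{eq:round},
$|N'|\geq\lceil\ell'q\rceil\geq\ell'j/h$, so
$\sigma(N')\geq j\ell'-j(\ell'-1)=j$. For this pool we get $\sigma(N^*)\geq j$,
that is, $|N^*|\geq\ell j/h\geq\ell q$. Hence the algorithm returns a triple.
\end{proof}

\begin{remark}[Payments as certificates]
For $\alpha=1$, the choice $h=k$, $j=n$ also satisfies \eqref{eq:round}. So $W$
satisfies PJR$^+$ exactly when, for each $c\notin W$ separately, the supporters
of $c$, with a budget of $k$ each, can pay approved winners so that no winner
receives more than $n$ and less than $n$ remains unspent.
\end{remark}

\subsection{Running time}

In a directed graph with $a$ vertices and $b$ edges, a maximum flow can be
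computed deterministically within each of the following bounds:
\begin{enumerate}
\item[(i)] $b^{1+o(1)}$, for polynomially bounded integral capacities
\cite{brand};
\item[(ii)] $\Oh(pb+p^3)$, by bipartite preflow--push, if the graph is
bipartite and its smaller part has $p$ vertices \cite{aost};
\item[(iii)] $\Oh(a^2\sqrt b)$, by highest-label preflow--push \cite{cm}.
\end{enumerate}

\begin{proposition}[Deterministic running times]
\label{prop:time}
For $\alpha\geq1$, Algorithm~\ref{alg:verify} takes time
\[
 \Oh\bigl(m(nk)^{1+o(1)}\bigr),\qquad
 \Oh\bigl(mnk\min\{n,k\}\bigr),\qquad
 \Oh\bigl(m(n+k)^2\sqrt{nk}\bigr)
\]
with subroutines \textup{(i)}, \textup{(ii)} and \textup{(iii)}, respectively.
For $\alpha<1$, the bounds are multiplied by $k$.
\end{proposition}

\begin{proof}
There are at most $m$ pools if $\alpha\geq1$, and at most $mk$ otherwise. By
Lemma~\ref{lem:money}, each costs $\Oh(nk)$ time plus one maximum flow, with
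$a=\Oh(n+k)$, $b=\Oh(nk)$ and capacities $\Oh(nk)$. The bipartition into
$U\cup\{z\}$ and $W\cup\{s\}$ gives $p\leq\min\{n,k\}+1$.
\end{proof}

\section{Computing the exact \texorpdfstring{PJR$^+$}{PJR+} threshold}
\label{sec:threshold}

The \emph{threshold} $\tau(W)$ is the largest $\alpha$ that admits a violation,
or $0$ if none does. The binary search of \cite{spr} applies to our verifier
unchanged.

\begin{proposition}[Threshold]
\label{prop:threshold}
The threshold, and a violation at $\alpha=\tau(W)$ if $\tau(W)>0$, can be found
with $\Oh(\log(nk))$ calls to Algorithm~\ref{alg:verify} and $\Oh(nk\log(nk))$
further time. If $\tau(W)\geq1$, every call has $\alpha\geq1$.
\end{proposition}

\begin{proof}
If $(c,N',\ell)$ is a violation for some $\alpha$, it is one precisely for
$0<\alpha\leq k|N'|/(n\ell)$. So violations exist precisely for
$0<\alpha\leq\tau(W)$, and a positive threshold has the form $ky/(n\ell)$ with
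$y\in[n]$ and $\ell\in[k]$. Sort these numbers, test $\alpha=1$, and
binary-search on the side of $1$ that the answer indicates.
\end{proof}

\section{An elementary flow routine}
\label{sec:flow}

We now find a group of maximum surplus without subroutines (i)--(iii). We first
sample edges across a cut, then use the samples to find augmenting paths, and
finally apply this search to the payment graph. Throughout, $Q\geq2$ is an
integer, $L=\lceil\log_2Q\rceil$, and $\Ot$ hides a factor $L^{\Oh(1)}$. An
edge \emph{crosses} a vertex set $S$ if exactly one of its two ends lies in
$S$, whatever its direction.

\subsection{Sampling a crossing edge}

As in \cite{llz}, we sample from the smaller side of the cut and reject edges
that do not cross. Random splitting keeps the number of rejections small. The
bookkeeping uses the binary counter of Bentley and Saxe \cite{bs} and the
smaller-half charging familiar from dynamic connectivity \cite{es,hk}.

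\begin{lemma}[Cut sampling]
\label{lem:sample}
Consider a graph with $a\leq Q$ vertices, $b\leq Q$ edges and a vertex set $S$.
Each edge has a label $x_e$, a power of two between $1$ and $2Q^8$. Any
adaptively chosen sequence of at most $K$ of the following operations can be
performed in $\Ot(a+b+K)$ expected time: move a vertex into or out of $S$;
change a label; and, when some edge crosses $S$, draw a crossing edge with
probability proportional to $1/x_e$.
\end{lemma}

\begin{proof}
\emph{Bags.} We partition the edges into \emph{bags}. The edges in a bag share
a label, and each bag has a rank in $\{0,\dots,L\}$. Bags with the same label
and rank will be vertex-disjoint, so each vertex meets $\Oh(L^2)$ bags.

We insert the edges one at a time, and change a label by deleting and inserting
the edge. For the $t$-th insertion with a given label, take the largest
$\rho\leq L$ such that $2^\rho$ divides $t$. Merge the new edge and all bags of
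that label and of rank at most $\rho$ into one bag of rank $\rho$. This bag has
at most $2^\rho$ edges: if $\rho<L$, they all come from the last $2^\rho$
insertions with that label, and if $\rho=L$, then $b\leq2^\rho$. Hence $I$
insertions create merged bags of total size at most $(L+1)I$.

\emph{Drawing.} The set $S$ divides the $2|B|$ edge ends of a bag $B$ into
those inside and those outside. Call the ends in the smaller class
\emph{light}, breaking ties arbitrarily, and let $v(B)\leq|B|$ be their number.
A \emph{trial} picks a bag $B$ with probability proportional to $v(B)$ divided
by its label, and then picks one of its light ends uniformly. It
\emph{succeeds} if the edge of that end crosses $S$. A crossing edge has
exactly one light end, so repeating trials until one succeeds gives the
required distribution, however the bags change between trials.

After every trial, independently with probability $1/v(B)$, we \emph{split} $B$
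by scanning its light ends. Edges with two light ends move to a new bag of the
same rank, and crossing edges are deleted and then reinserted. This preserves
vertex-disjointness.

\emph{Cost.} Given the bag picked in a trial, the expected number of
reinsertions equals the probability of success, and the expected number of ends
scanned is $1$. There are at most $K$ successes, so summing the first identity
over all trials gives $\E[I]\leq b+2K$. A scanned edge is deleted or moves to a
bag of at most half the size, and bags grow only by merging. So after each
merge involving an edge, its ends are scanned $\Oh(L)$ times before the next
such merge. In total, $\Oh(L^2I)$ ends are scanned. By the second identity, the
expected number of trials is $\Oh(L^2(b+K))$.

Store each bag by adjacency lists, with its vertices inside and outside $S$ in
two lists weighted by degree in the bag. Keep the nonempty bags in a list
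weighted as in a trial, and index them by vertex and by label and rank. With
balanced trees for these lists, a trial or an edge move takes $\Oh(L)$ time,
and a vertex move takes $\Oh(L^3)$.
\end{proof}

\subsection{Finding augmenting paths}

Algorithm~\ref{alg:augment} is a variant of the search in \cite{llz}, and the
proof below combines their two supermartingales into one. Call a crossing edge
\emph{usable} if it has residual capacity in the direction leaving $S$. We add
an edge $(s,z)$ of capacity $0$, so that some edge always crosses.

\begin{algorithm}[H]
\caption{Send up to $F$ units of flow}
\label{alg:augment}
$f\gets0$, and $x_e\gets1$ for every edge $e$\;
\For{$F$ rounds}{
 $S\gets\{s\}$\;
 \While{$z\notin S$}{
  Draw a crossing edge $e$ with probability proportional to $1/x_e$\;
  \lIf{$e$ is usable}{add its outer end to $S$ and set $x_e\gets1$}
  \lElse{$x_e\gets2x_e$}
  \lIf{$x_e>Q^8$}{\Return{$f$}}
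 }
 Augment $f$ by one unit along the $s$--$z$ path in the tree of edges that
 enlarged $S$\;
}
\Return{$f$}\;
\end{algorithm}

\begin{lemma}[Augmentation]
\label{lem:augment}
Let a graph have $a$ vertices, $b$ edges including the added one, integral or
unbounded capacities, and maximum flow value $M$. If $a,b,F\in[Q]$, then
Algorithm~\ref{alg:augment} returns an integral flow in $\Ot(b+aF)$ expected
time. With probability at least $1-Q^{-2}$, its value is $\min\{F,M\}$.
\end{lemma}

\begin{proof}
Labels are reset to $1$ at most $aF$ times in total, and a label can double
only $\Oh(L)$ times without being reset. There are therefore always
$\Oh((b+aF)L)$ draws, and Lemma~\ref{lem:sample} gives the running time.

Fix an acyclic flow $f^*$ of value $\min\{F,M\}$, and follow the algorithm
until $f$ has this value or the algorithm returns. On every edge, both flows
lie between $0$ and $F$. Let $R$ be the total amount added to labels by
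doublings so far, and put
\[
 \Psi=\sum_e|f^*_e-f_e|\,x_e .
\]
Regard a reset as setting $x_e$ to $0$ and then adding $1$, and ignore this
addition for the moment.

Consider a draw, and let $Z$ be the sum of $1/x_e$ over the crossing edges. A
crossing edge is drawn with probability $1/(Zx_e)$, so its label changes in
expectation by $-1/Z$ if it is usable and by $1/Z$ if not. Let $g_e$ be the
signed amount that $f^*-f$ sends out of $S$ along $e$. These amounts sum to the
value of $f^*-f$, which is at least $1$, and $g_e\leq0$ on unusable edges. The
expected change in $\Psi$ is thus
\[
 \frac1Z\Bigl(\sum_{e\text{ unusable}}|g_e|-\sum_{e\text{ usable}}|g_e|\Bigr)
 \leq-\frac1Z\sum_{e\text{ crossing}}g_e\leq-\frac1Z .
\]
The expected change in $R$ is at most $b/Z$. Hence a draw does not increase
$R+b\Psi$ in expectation.

Initially $R=0$ and $\Psi\leq bF$. The ignored additions raise $\Psi$ by at
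most $aF^2$ in total. The augmentations raise it by at most $aF$, because every
tree edge has label $1$. As the number of steps is bounded, at the end we have
$\E[R]\leq b(bF+aF^2+aF)\leq3Q^4$. Returning too early requires $R\geq Q^8$,
which has probability at most $3Q^{-4}\leq Q^{-2}$ by Markov's inequality.
\end{proof}

\subsection{Application to the payment graph}

Each augmentation costs about as much as the number of vertices, so we can
afford only about $\min\{n,k\}$ of them on the whole graph. We perform the
others on random subgraphs of the residual graph, in the spirit of Karger and
Levine \cite{kl}, and handle large capacities by scaling \cite{gabow}. The
\emph{gap} of a flow is the maximum flow value minus its own value.

\begin{theorem}[Randomised running time]
\label{thm:elementary}
For $h,j\leq nk$, a group of maximum surplus in $U$ can be found, without
error, in $\Oh(nk\log^{\Oh(1)}(nk))$ expected time. Consequently,
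Algorithm~\ref{alg:verify} can be run in $\Oh(mnk\log^{\Oh(1)}(nk))$ expected
time for $\alpha\geq1$, and in $k$ times this bound for $\alpha<1$.
\end{theorem}

\begin{proof}
Assume $U\neq\emptyset$. Let $X$ be the larger of $U$ and $W$, let $Y$ be the
other, and put $p=|Y|$. Multiply $h$ and $j$ by the factor $\theta\in(p,2p]$
that makes the capacity belonging to $X$ a power of two, say $2^d$, and round
the other capacity down to an integer $y$. After the multiplication, distinct
surpluses differ by at least $\theta$, and the rounding changes any such
difference by less than $p$. So a group of maximum surplus for the new
capacities is also one for the old. By Lemma~\ref{lem:money}, it suffices to
find a maximum flow for the new capacities.

Reversing all edges and exchanging $s$ and $z$ if necessary, assume that flow
runs $s\to X\to Y\to z$. For $0\leq\nu\leq d$, let $H_\nu$ be this graph with
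source capacities $2^\nu$ and sink capacities $\lfloor y/2^{d-\nu}\rfloor$. We
will call Algorithm~\ref{alg:augment} at most $|X|+d+1$ times, on residual
graphs or their subgraphs, and add each result to the current flow. Note that
$d=\Oh(\log(nk))$. Choose $Q=\Theta(nk)$ larger than the numbers of vertices
and edges of these residual graphs, and than four times the number of calls.

\emph{Sampling.} The zero flow in $H_0$ has gap at most $|X|$. For
$t=\lceil|X|/p\rceil$ down to $3$, draw $\lceil12L|X|/t\rceil$ vertices of $X$
uniformly and independently. Call Algorithm~\ref{alg:augment} with $F=p$ on the
part of the residual graph induced by these vertices and $Y\cup\{s,z\}$. Since
$p\leq2|X|/t$, this subgraph has $\Ot(|X|/t)$ vertices and $\Ot(p|X|/t)$ edges.
The expected cost of step $t$ is $\Ot(p|X|/t)$, which sums to $\Ot(nk)$.

We claim that if the gap is at most $tp$ before step $t$, then it is at most
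$(t-1)p$ afterwards, except with probability $2Q^{-2}$. We may assume that the
gap exceeds $(t-1)p$. By Lemma~\ref{lem:augment}, it is enough to show that the
sampled graph has a cut of capacity below $p$ with probability at most
$Q^{-2}$.

For $T\subseteq Y$, let $\kappa(T)$ be the total residual capacity of the edges
from $T$ to $z$. Call a vertex of $X$ a \emph{bridge} for $T$ if it has a
residual edge from $\{s\}\cup T$ and a residual edge to $Y\setminus T$. In
$H_0$, each vertex of $X$ has exactly one incoming residual edge, of capacity
$1$. Removing these edges at the bridges, together with the edges from $T$ to
$z$, separates $s$ from $z$. Hence $T$ has more than $(t-1)p-\kappa(T)$
bridges.

Suppose that a cut of the sampled graph has capacity below $p$. Let $T$ be the
part of $Y$ on its source side, and let $X'$ be the set of sampled bridges for
$T$. Each of these contributes to the cut, so $\kappa(T)+|X'|<p$. The sample
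has then missed all the bridges outside $X'$, and there are more than
$(t-2)p\geq tp/3$ of them. For a fixed such pair $(T,X')$, this has probability
at most $e^{-4Lp}\leq Q^{-4p}$. There are at most $2^p(|X|+1)^p\leq Q^{2p}$
pairs, which proves the claim. If no step fails, we obtain a flow in $H_0$ with
gap at most $2p$.

\emph{Scaling.} One call with $F=2p$ on the whole residual graph now gives a
maximum flow in $H_0$. Doubling a maximum flow in $H_{\nu-1}$ gives a flow in
$H_\nu$ with gap at most $p$, because the capacity of each cut doubles and then
grows by at most $p$. So $d$ further calls with $F=p$ give a maximum flow in
$H_d$, unless a call fails. Each takes $\Ot(p|X|)$ expected time.

The whole attempt takes $\Ot(nk)$ expected time, a bound that does not assume
success, and it fails with probability at most $(Q/4)\cdot2Q^{-2}\leq1/2$. One
search of the residual graph tells us whether the flow is maximum, and if it is
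not, we start again. The bounds for Algorithm~\ref{alg:verify} follow by
counting pools.
\end{proof}

\section{Conclusion}

PJR$^+$ fails exactly when the supporters of some unelected candidate must keep
the price of a seat, however they pay the winners they approve. This
observation gives one verifier and one correctness proof for all $\alpha>0$.
With randomisation, its almost-linear running time needs only augmenting paths,
balanced trees and elementary probability. By Proposition~\ref{prop:threshold},
the same tools compute the threshold in $\Oh(mnk^2\log^{\Oh(1)}(nk))$ expected
time.

We do not know an equally elementary proof of the deterministic almost-linear
bound, for which we use \cite{brand}, as Springham does. Derandomising
Section~\ref{sec:flow} would supply one.

\end{document}
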